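\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\ovp}{\overline{\theta}}
\newcommand{\eps}{\varepsilon}

\title{Uniform Pricing Under Concave Profits:\\ A Proof by Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a monopolist with constant marginal cost whose market segments have a
common bounded support and profit functions that are concave in price.
Bergemann, Castro and Weintraub showed that one price, halfway between cost and
the highest value, earns at least half the profit of third-degree price
discrimination. We give a one-step proof of their theorem. Reflect any price
about the halfway price: the reflected price loses no money, and the definition
of concavity then gives the bound. No case distinction, slope comparison or
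integral is needed. We also use reflection to shorten their proof that the
constant one half cannot be improved.
\end{abstract}

\noindent\textit{Keywords:} Price Discrimination, Uniform Price, Concavity,
Approximation.\\
\noindent\textit{JEL Classification:} D42, L12.

\section{Introduction}

\subsection{Motivation and Results}

A seller who can tell groups of customers apart may still be obliged to charge
them all the same price. \citet{bcw} bound the cost of this restriction. If
marginal cost is a constant $c$, and the segments have common support
$[0,\ovp]$ and concave profit functions, then the price $(c+\ovp)/2$ retains
at least half the profit of optimal discrimination. The number of segments
plays no role.

Our contribution is a simpler proof of this result, which is their Theorem 1
and ours. We pair each price $p\in[c,\ovp]$ with its mirror image $c+\ovp-p$.
By concavity, charging the midpoint is at least as profitable as tossing a fair
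coin between the two. The coin selects $p$ half of the time, and otherwise
selects a price that covers cost. Hence the midpoint earns at least half of
what $p$ earns, in every segment and for every $p$.

Two companion results of \citet{bcw} also follow from reflection, under the
same assumptions. When per-segment optimal prices exist, one of them, charged
to everybody, achieves the guarantee. Proposition~\ref{prop:two} recovers this
and shows that at most two of them need to be tried.
Proposition~\ref{prop:tight} shows that the constant $1/2$ is best possible,
using a single rational function and its mirror image.

\subsection{Related Literature}

The closest work is \citet{bcw}, who credit John Vickers with suggesting the
midpoint price. Their first proof is already short. It distinguishes whether a
segment's optimal price lies above or below the midpoint. In each case it
compares the slopes of two chords and then bounds a ratio of lengths by $1/2$.
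Their second argument places a triangle under each profit function and compares
areas, as \citet{dry} do in quantile space. \citet{das} extend the bound to
sellers who face a fairness constraint, again by evaluating a piecewise linear
lower bound case by case. Our proof replaces the cases, the slope comparisons
and the ratio estimates with one use of the definition of concavity.

Other guarantees do without concavity but depend on the instance. The bound of
\citet{ms} depends on the number of segments, and that of \citet{gb} on the
spread of the optimal prices. \citet{cpp} study the midpoint price as a rule
for a seller who knows little about demand.

Reflection about a midpoint is a classical device, and we claim no novelty for
it. It is the textbook way to show that a convex function on a compact interval
is bounded below \citep[see, e.g.,][]{rv}, and it gives the usual proof of the
midpoint half of the Hermite--Hadamard inequality. What we add is the
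observation that this step is all the pricing theorem requires. We know of no
earlier proof of the theorem along these lines.

\section{Model}

We use the setting of \citet{bcw}. Segment $k\in\{1,\dots,K\}$ has weight
$\alpha_k\ge0$, and the weights sum to one. Its values have distribution
function $F_k$, with support in $[0,\ovp]$. Marginal cost is $c\in[0,\ovp]$.
The profit from charging $p$ in segment $k$ is
\[
\pi_k(p)\triangleq(p-c)\,(1-F_k(p)).
\]
This is nonnegative on $I\triangleq[c,\ovp]$, zero at both ends of $I$, and
nonpositive outside $I$. Only prices in $I$ therefore matter. The profit from
optimal discrimination, the profit from a uniform price $p$, and the best
uniform profit are
\[
\Pi^\star\triangleq\sum_{k=1}^K\alpha_k\sup_{p\in I}\pi_k(p),\qquad
\Pi^U(p)\triangleq\sum_{k=1}^K\alpha_k\pi_k(p),\qquad
\Pi^U\triangleq\sup_{p\in I}\Pi^U(p).
\]
The midpoint price is $p_s\triangleq(c+\ovp)/2$.

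\section{Concave Profit Functions}

\citet{bcw} assume that every $\pi_k$ is concave on the common support
$[0,\ovp]$. We use concavity only on the subinterval $I$.

\begin{theorem}[\textbf{The midpoint price earns half}]\label{thm:main}
If every $\pi_k$ is concave on $[c,\ovp]$, then
$\Pi^U\ge\Pi^U(p_s)\ge\frac12\Pi^\star$.
\end{theorem}

\begin{proof}
Let $p\in I$. Its mirror image $c+\ovp-p$ also lies in $I$, and the average of
the two prices is $p_s$. Since $\pi_k$ is concave and nonnegative on $I$,
\begin{equation}\label{eq:reflect}
2\pi_k(p_s)\;\ge\;\pi_k(p)+\pi_k(c+\ovp-p)\;\ge\;\pi_k(p).
\end{equation}
Take the supremum over $p$, multiply by $\alpha_k$, and sum over $k$.
\end{proof}

Each assumption has one job in \eqref{eq:reflect}. The common bounded support
provides a center of reflection that is the same for all segments. Concavity
gives the first inequality, and pricing at or above cost gives the second. The
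proof never locates an optimal price, and does not even need one to exist.

We turn to the two companion results. Neither is used in the proof of
Theorem~\ref{thm:main}. The area argument of \citet{bcw} shows that the best of
the $K$ per-segment optimal prices is also a half approximation when charged
uniformly.\footnote{It gives the same guarantee for a price drawn uniformly
from $I$ (their Proposition 1). We offer no simplification of that separate
statement.} Applying the reflection to a chord gives this conclusion and
narrows the search to the two neighbors of $p_s$.

\begin{proposition}[\textbf{Two candidate prices suffice}]\label{prop:two}
Suppose that every $\pi_k$ is concave on $I$ and has a maximizer
$p_k^\star\in I$, and that $\Pi^\star>0$. Let $\ell<h$ be consecutive points of
the set $\{c,p_1^\star,\dots,p_K^\star,\ovp\}$ with $\ell\le p_s\le h$. Then
the more profitable of the uniform prices $\ell$ and $h$ earns at least
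$\frac12\Pi^\star$, and it is one of the prices $p_k^\star$.
\end{proposition}

\begin{proof}
Let $a_k$ be the affine function that agrees with $\pi_k$ at $\ell$ and $h$. By
concavity, $a_k\ge\pi_k$ on $I\setminus(\ell,h)$, a set that contains $c$,
$\ovp$ and $p_k^\star$. Thus $a_k$ is nonnegative at both ends of $I$, hence on
all of $I$, and
\[
2a_k(p_s)=a_k(p_k^\star)+a_k(c+\ovp-p_k^\star)\ge\pi_k(p_k^\star).
\]
The function $\sum_k\alpha_ka_k$ is affine and agrees with $\Pi^U(\cdot)$ at
$\ell$ and $h$. Therefore
\[
\max\{\Pi^U(\ell),\Pi^U(h)\}\ge\sum_{k=1}^K\alpha_ka_k(p_s)\ge\tfrac12\Pi^\star>0.
\]
The prices $c$ and $\ovp$ earn zero, so the maximum is attained at some
$p_k^\star$.
\end{proof}

Finally, inequality \eqref{eq:reflect} suggests where the worst case lies. Each
segment should earn almost nothing at the mirror image of its optimal price, so
we take two weighted profit functions that are reflections of each other and
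peak near opposite ends of $I$. This picture appears in
\citet[Figure 3]{bcw} and in \citet[Example 1]{das}. The former realize it with
piecewise distributions whose parameters are defined implicitly. Allowing
unequal weights leads to an example in closed form.

\begin{proposition}[\textbf{One half is best possible}]\label{prop:tight}
Let $c=0$ and $\eps\in(0,1)$. There is a market with two segments, both with
support $[0,1]$ and concave profit functions on $[0,1]$, in which
$\Pi^U/\Pi^\star\le\frac12(1+\sqrt\eps)^2$. Hence no constant larger than $1/2$
is valid in Theorem~\ref{thm:main}, even for the best uniform price.
\end{proposition}

\begin{proof}
For $p\in[0,1]$ set
\[
F_1(p)=\frac{\eps p}{1-p+\eps p},\qquad
F_2(p)=\frac{p}{p+\eps(1-p)},\qquad
\alpha_1=\frac{\eps}{1+\eps},\qquad
\alpha_2=\frac{1}{1+\eps}.
\]
Both $F_1$ and $F_2$ are continuous and increase strictly from $0$ to $1$. The
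profit functions are $\pi_1(p)=g(p)$ and $\pi_2(p)=\eps\,g(1-p)$, where
\[
g(p)=\frac{p(1-p)}{1-p+\eps p},\qquad
g''(p)=-\frac{2\eps}{(1-p+\eps p)^3}<0.
\]
So both are concave. Since $\eps\alpha_2=\alpha_1$ and $g(x)\le x$ on $[0,1]$,
every uniform price earns
\[
\Pi^U(p)=\alpha_1\bigl(g(p)+g(1-p)\bigr)\le\alpha_1.
\]
A discriminating seller can charge $q=1/(1+\sqrt\eps)$ in the first segment and
$1-q$ in the second. As $g(q)=q^2$, this gives $\Pi^\star\ge2\alpha_1q^2$.
Dividing proves the bound, which tends to $1/2$ as $\eps\downarrow0$.
\end{proof}

\section{Conclusion}

With concave profit functions on a common bounded support, the one-half
guarantee for uniform pricing comes from a symmetry of the set of relevant
prices. Every price in $[c,\ovp]$ has a partner that loses no money, and the
two average to $p_s$. Concavity does the rest. The same symmetry shows which
per-segment prices to try and produces markets in which the guarantee is
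approached.

\end{document}
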